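# How to Break the Square-Root Barrier for Threshold Density and Sign-Rank on Regular Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We prove lower bounds on the size of networks that classify explicit regular training sets of $M$ points without error. Counting shows that order $M$ terms or units are usually needed, but the spectral bounds of Bruck and Forster for explicit examples stop at $\sqrt M$. We pass this barrier in both settings. First, for large odd $n$ and $M=2^n$, a threshold sigma-pi unit with $\pm1$ inputs needs at least $M^{1/2+\delta}$ product terms to compute the cubic Boolean function $\mathrm{Tr}(x^7)$, where $\delta>0$ is a small absolute constant. This bound carries over to Lenze's hyperbolic networks with saturating sigmoid and half-integer centres. Second, for large primes $M+1$, an explicit $M\times M$ matrix has sign-rank at least $M^{1/2+1/800}$. Equivalently, a fixed hidden layer of arbitrary units needs this size to serve all cyclic shifts of one explicit pattern. Third, a fixed hidden layer that serves a $2m$-wise independent family of tasks has at least $M^{m/(m+1)}/m$ units.*

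**Keywords**—Sigma-pi neural networks, Regular training sets, One-shot learning, Threshold density, Sign-rank, Explicit lower bounds, XOR-problem.

## 1. INTRODUCTION

Minsky and Papert (1969) raised the question of which concrete tasks force a network of higher order units to be large. Lenze (1994) settled the constructive side for regular training sets. One fixed layer of hyperbolic sigma-pi units, with about one unit per point of a fine grid, reproduces any data once the output weights have been set in a single step. For discriminant problems only the sign of the output matters, so one may hope to manage with far fewer units.

For most data this hope is unfounded. On the Boolean cube with $M=2^n$ points, almost all tasks need at least $0.11M$ product terms (cf. Saks, 1993; O'Donnell & Servedio, 2008). Similarly, a hidden layer that serves $M$ random tasks on $M$ points needs order $M$ units of any kind (Alon, Frankl, & Rödl, 1985). These are counting arguments, and they exhibit no hard task.

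For explicit examples, Bruck (1990) proved the lower bound $\sqrt M$ in the first problem, and Forster (2002) proved it in the second. Both divide $M$ by a spectral quantity that is always at least $\sqrt M$, so neither estimate can give more (cf. Hatami et al., 2022, on the limits of sign-rank methods). To our knowledge, no explicit example with a larger exponent was known in either problem.

We give such examples below. The common idea is that a representation which nearly attains the spectral bound must be concentrated on small structured pieces of the training set. Suitable algebraic tasks have no such pieces. We also show that the exponent approaches $1$ when polynomially many explicit tasks share one hidden layer.

## 2. NOTATION AND RESULTS

Let $X=\{0,\dots,J_1\}\times\dots\times\{0,\dots,J_n\}$ be a regular grid with $M$ points. A *task* is a function $f\colon X\to\{-1,1\}$. Throughout, $C_1,C_2,\dots$ and the constants implied by $O(\cdot)$ are absolute.

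DEFINITION 1. *Functions $\varphi_1,\dots,\varphi_r\colon X\to\mathbb R$ solve the task $f$ if there are real weights $\alpha_l$ with*

$$f(x)\sum_{l=1}^r\alpha_l\varphi_l(x)>0,\qquad x\in X. \tag{1}$$

*The sign-rank $\operatorname{srk}(\mathcal F)$ of a finite family $\mathcal F$ of tasks is the least $r$ for which one list $\varphi_1,\dots,\varphi_r$ solves every $f\in\mathcal F$. For $X=\{0,1\}^n$, the threshold density $\operatorname{dns}(f)$ is the least number of monomials*

$$\chi_R(x):=\prod_{k\in R}(1-2x_k),\qquad R\subset\{1,\dots,n\}, \tag{2}$$

*that solve $f$.*

The size of the weights is unrestricted. A matrix with entries $\pm1$ is identified with the family of its rows, which gives the usual sign-rank of a matrix.

We begin with threshold density. Identify $\{0,1\}^n$ with $\mathbb F_2^n$, so that the $\chi_R$ are the additive characters. We use two results from additive combinatorics.

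**(A)** *Let $A\subset\mathbb F_2^n$ be nonempty and $L\ge2$. If $a_1+a_2+a_3+a_4=0$ has at least $|A|^3/L$ solutions in $A$, then there are a subspace $W$ with $|W|\le|A|$ and a point $y$ with $|A\cap(y+W)|\ge L^{-C_1}|A|$.*

Indeed, the Balog–Szemerédi–Gowers theorem (cf. Tao & Vu, 2006) gives $A'\subset A$ with $|A'|\ge L^{-C_0}|A|$ and $|A'+A'|\le L^{C_0}|A'|$. By Gowers, Green, Manners, and Tao (2025), $A'$ is covered by at most $2L^{12C_0}$ cosets of a subspace of size at most $|A'|$.

**(B)** *Let $T$ be a trilinear form on a finite $\mathbb F_2$-space $W$, and let $\kappa\ge1$. If the mean of $(-1)^{T}$ over $W^3$ is at least $2^{-\kappa}$, then $T$ vanishes on $U^3$ for a subspace $U\subset W$ of codimension at most $C_2\kappa$.*

This is the linear bound on slice rank in terms of analytic rank (Adiprasito, Kazhdan, & Ziegler, 2021; Cohen & Moshkovitz, 2022; see Lampert, 2024, for an elementary proof over all finite fields). One takes for $U$ the common kernel of the linear factors in a slice decomposition.

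LEMMA 1. *Let $f$ be a task on $\mathbb F_2^n$ with*

$$\Big|\sum_x f(x)\chi_R(x)\Big|\le6\sqrt M\quad\text{for all }R. \tag{3}$$

*Let $K\ge2$, and suppose that a nonzero combination $p$ of at most $K\sqrt M$ monomials satisfies $fp\ge0$. Then there are a subspace $W$, a point $y$, and a set $R$ with*

$$|W|\ge K^{-C_3}\sqrt M,\qquad \Big|\frac1{|W|}\sum_{x\in y+W}f(x)\chi_R(x)\Big|\ge K^{-C_3}. \tag{4}$$

*Proof.* Write $p=\sum_R\alpha_R\chi_R$ and normalize by $\sum_R|\alpha_R|=1$. Then $fp=|p|\le1$. By (3), Parseval's identity, and the Cauchy–Schwarz inequality,

$$\sum_x|p(x)|\le6\sqrt M,\qquad \sum_xp(x)^2=M\sum_R\alpha_R^2\ge\frac{\sqrt M}{K}. \tag{5}$$

Put $\theta:=1/(12K)$ and $A:=\{x:|p(x)|\ge\theta\}$. The points outside $A$ contribute at most $6\theta\sqrt M=\sqrt M/(2K)$ to $\sum p^2$, which is at most half of this sum. Hence

$$|A|\ge\frac12\sum_xp(x)^2\ge\frac{\sqrt M}{2K}. \tag{6}$$

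Let $E$ be the number of solutions of $a_1+a_2+a_3+a_4=0$ in $A$, and put $b_R:=\sum_{x\in A}f(x)\chi_R(x)$. Orthogonality gives $\sum_Rb_R^4\le ME$. Moreover,

$$\theta|A|\le\sum_{x\in A}f(x)p(x)=\sum_R\alpha_Rb_R.$$

Two applications of Cauchy–Schwarz and (6) yield

$$\theta^4|A|^4\le\Big(\sum_R|\alpha_R|b_R^2\Big)^2\le\sum_R\alpha_R^2\sum_Rb_R^4\le\frac{2|A|}{M}\,ME. \tag{7}$$

Thus (A) applies with $L=2(12K)^4$. The resulting coset satisfies $|W|\ge L^{-C_1}|A|$, and the mean of $fp=|p|$ on it is at least $\theta L^{-C_1}$. Since $\sum|\alpha_R|=1$, the mean of some $f\chi_R$ is at least as large in absolute value. Together with (6) and $K\ge2$, this proves (4). ■

Now identify $\mathbb F_2^n$ with the field $\mathbb F_{2^n}$ by means of any basis. With indices taken modulo $n$,

$$\mathrm{Tr}(x^7)=\sum_{i\in\mathbb Z_n}x^{2^{i-1}}x^{2^i}x^{2^{i+1}}. \tag{8}$$

Each summand is a product of three additive maps. Its third difference in directions $a,b,c$ is therefore a $3\times3$ permanent, which in characteristic $2$ is a determinant. So the third difference of (8) is the trilinear form

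$$T(a,b,c)=\sum_{i\in\mathbb Z_n}\det\begin{pmatrix}a_{i-1}&a_i&a_{i+1}\\ b_{i-1}&b_i&b_{i+1}\\ c_{i-1}&c_i&c_{i+1}\end{pmatrix}, \tag{9}$$

where $a_i:=a^{2^i}$, and likewise for $b$ and $c$. The next lemma is a variant of a theorem of Ben-Sasson and Kopparty (2012), who showed that $\mathrm{Tr}(x^7)$ is nonconstant on affine subspaces above essentially the same dimension.

LEMMA 2. *Let $n$ be odd. If $T$ vanishes on $U^3$ for an $\mathbb F_2$-subspace $U\subset\mathbb F_{2^n}$, then $\dim U\le(2n+12)/5$.*

*Proof.* Put $k:=\dim U$. Since $k\le n$, the claim is trivial for $k\le3$, so let $k\ge4$.

Let $\mathcal C$ be the $\mathbb F_{2^n}$-linear span of the sequences $(w^{2^i})_{i\in\mathbb Z_n}$, $w\in U$. The right side of (9) makes sense for arbitrary sequences and is trilinear over $\mathbb F_{2^n}$. Hence it vanishes on $\mathcal C^3$.

The Moore determinant of $k$ elements that are independent over $\mathbb F_2$ is nonzero (cf. Lidl & Niederreiter, 1997, Lemma 3.51). Thus $\mathcal C$ has dimension $k$, and no nonzero member vanishes at $k$ cyclically consecutive positions. Choose nonzero $a,c\in\mathcal C$ with

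$$a_0=a_1=\dots=a_{k-2}=0,\qquad c_0=c_{-1}=\dots=c_{-(k-2)}=0.$$

Then $a_{-1}\ne0$ and $c_1\ne0$.

In (9), the terms with $1\le i\le k-3$ have a zero first row, and those with $n-k+3\le i\le n-1$ have a zero last row. All other terms with $i\ne0$ involve only positions in

$$I:=\{i\in\mathbb Z:k-3\le i\le n-k+3\}.$$

If $b\in\mathcal C$ vanishes on $I$, only the term $i=0$ remains. It equals $a_{-1}b_0c_1$, so $b_0=0$.

Consequently, on $\mathcal C$ the coordinate $b_0$ is a linear combination of the coordinates $b_i$, $i\in I$. This means that

$$w=Q(w)\quad(w\in U),\qquad Q(Z)=\sum_{i\in I}\gamma_iZ^{2^i}, \tag{10}$$

for some $\gamma_i\in\mathbb F_{2^n}$. In particular, $I\neq\varnothing$ and $Q\ne0$.

The polynomial $Q(Q(Z))-Z^{2^n}$ vanishes on $U$. It is nonzero, because the degree of $Q(Q(Z))$ is an even power of $2$ and $n$ is odd. All its exponents have the form $2^i$ with $2k-6\le i\le2n-2k+6$. It is therefore a power of a nonzero polynomial of degree at most $2^{2n-4k+12}$. Counting roots gives $k\le2n-4k+12$. ■

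THEOREM 1. *There is an absolute constant $\delta>0$ such that, for all sufficiently large odd $n$, the task $f(x):=(-1)^{\mathrm{Tr}(x^7)}$ satisfies*

$$\operatorname{dns}(f)\ge2^{(1/2+\delta)n}. \tag{11}$$

*More strongly, every nonzero combination $p$ of monomials with $fp\ge0$ has at least this many terms.*

*Proof.* Every $\chi_R$ has the form $(-1)^{\mathrm{Tr}(\xi x)}$. Weil's (1948) bound for the polynomials $x^7+\xi x$, which have odd degree $7$, is exactly (3).

Let $p$ have $r$ terms, and apply Lemma 1 with $K:=\max\{2,r/\sqrt M\}$. Put $g(x):=(f\chi_R)(y+x)$ for $x\in W$. Three applications of Cauchy–Schwarz give

$$K^{-8C_3}\le\Big|\mathop{\mathbb E}_{x\in W}g(x)\Big|^8\le\mathop{\mathbb E}_{x,a,b,c\in W}\ \prod_{e\in\{0,1\}^3}g(x+e_1a+e_2b+e_3c)=\mathop{\mathbb E}_{a,b,c\in W}(-1)^{T(a,b,c)}. \tag{12}$$

By (B) and (4), $T$ vanishes on $U^3$ for a subspace $U$ of dimension at least $n/2-C_4\log_2K$. Lemma 2 now implies

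$$\log_2K\ge\frac{n-24}{10C_4}.$$

For large $n$ this forces $K>2$, hence $K=r/\sqrt M$. The theorem follows with $\delta:=1/(20C_4)$. ■

We turn to hidden layers of arbitrary units. Here we use the following two results.

**(C)** (Forster, 2002) *Let $M\ge r$ vectors $v_x\in\mathbb R^r$ be given, any $r$ of which are independent. Then there is an invertible matrix $S$ such that the unit vectors $\tilde v_x:=Sv_x/|Sv_x|$ satisfy $\sum_x\tilde v_x\tilde v_x^{\mathsf T}=(M/r)\,\mathrm{Id}$.*

**(D)** (Grothendieck's inequality; cf. Krivine, 1979) *For every real matrix $(H_{ij})$ and all unit vectors $u_i,v_j$,*

$$\sum_{i,j} H_{ij}\langle u_i,v_j\rangle\le2\max_{\varepsilon_i,\eta_j=\pm1}\sum_{i,j} H_{ij}\varepsilon_i\eta_j.$$

Let $r=\operatorname{srk}(\mathcal F)$, so that $r\le M$. Let $v_x$ be the vector of hidden outputs at $x$, and let $u_f$ be the vector of output weights for $f$. The inequalities (1) are strict, so we may perturb the $v_x$ into general position. Apply (C), and replace $u_f$ by the normalization of $S^{-\mathsf T}u_f$. All vectors are now unit vectors. With $D:=M/r$ and $P_{fx}:=\langle u_f,v_x\rangle$, we have

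$$\sum_xv_xv_x^{\mathsf T}=D\,\mathrm{Id},\qquad f(x)P_{fx}=|P_{fx}|\le1,\qquad\sum_xP_{fx}^2=D. \tag{13}$$

DEFINITION 2. *Let $F$ be an $M\times M$ sign matrix and $s:=\lceil\sqrt M\,\rceil$. The local bias of $F$ is*

$$\beta(F):=\frac1M\max|\phi^{\mathsf T}F\psi|, \tag{14}$$

*where $\phi,\psi\in[-1,1]^M$ have at most $s$ nonzero entries each.*

Forster's bound is $\operatorname{srk}(F)\ge M/\|F\|$, with $\|F\|$ the spectral norm. A small local bias improves it.

LEMMA 3. *Every $M\times M$ sign matrix satisfies*

$$\operatorname{srk}(F)\ge\frac{M}{\|F\|}\,\big(4\beta(F)\big)^{-1/4}. \tag{15}$$

*Proof.* Use (13), with $f$ running over the $M$ rows. Write $\beta=\beta(F)$ and $\|F\|=\lambda\sqrt M$, where $\lambda\ge1$. Summing over the $r$ coordinates and applying Cauchy–Schwarz, we obtain

$$MD=\sum_{f,x}P_{fx}^2\le\sum_{f,x}|P_{fx}|=\sum_{f,x}F_{fx}\langle u_f,v_x\rangle\le M\|F\|=\lambda M^{3/2}. \tag{16}$$

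In particular, $D\le\lambda s$. We estimate

$$\Gamma:=\sum_f\sum_{z,x}|P_{fz}|\,\langle v_z,v_x\rangle^2\,|P_{fx}| \tag{17}$$

from both sides.

For fixed $f$, the inner sum is the squared Frobenius norm of the matrix $\sum_x|P_{fx}|v_xv_x^{\mathsf T}$. The quadratic form of this matrix at the unit vector $u_f$ equals $\sum_x|P_{fx}|^3$. By Cauchy–Schwarz and (16),

$$\Gamma\ge\frac1M\Big(\sum_{f,x}|P_{fx}|^3\Big)^2\ge\frac1M\,\frac{\big(\sum P_{fx}^2\big)^4}{\big(\sum|P_{fx}|\big)^2}\ge\frac{D^4}{\lambda^2}. \tag{18}$$

For the upper bound, note that the extreme points of $\{\phi:\|\phi\|_\infty\le1,\ \|\phi\|_1\le s\}$ have at most $s$ nonzero entries. Hence all $\phi,\psi\in[-1,1]^M$ satisfy

$$|\phi^{\mathsf T}F\psi|\le\beta M\max\{1,\|\phi\|_1/s\}\max\{1,\|\psi\|_1/s\}. \tag{19}$$

Fix $z$, and put $a_f:=|P_{fz}|$, $b_x:=\langle v_z,v_x\rangle^2$, and $d_z:=\sum_fa_f$. The numbers $a_f,b_x$ lie in $[0,1]$, and $\sum_xb_x=D\le\lambda s$. By (D) and (19), the contribution of $z$ to (17) is

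$$\sum_{f,x}a_fb_xF_{fx}\langle u_f,v_x\rangle\le2\beta M\lambda\,(1+d_z/s).$$

By (16), $\sum_zd_z/s\le\lambda M$. Therefore

$$\Gamma\le4\beta\lambda^2M^2. \tag{20}$$

Comparing (18) and (20) gives $D\le(4\beta)^{1/4}\|F\|$, which is (15). ■

We now need a matrix with nearly minimal spectral norm and polynomially small local bias. The two-source extractor of Bourgain (2005) has both properties. Let $q$ be an odd prime and $M:=q-1$. Define $\tau\colon\mathbb F_q\to\{-1,1\}$ by $\tau(t)=1$ exactly for $t\in\{0,1,\dots,(q-1)/2\}$, and put

$$F^{(q)}_{xy}:=\tau(xy+x^2y^2),\qquad x,y\in\mathbb F_q^*. \tag{21}$$

List the rows and columns by the powers of a primitive root $\omega$. The rows are then the cyclic shifts of the single pattern $j\mapsto\tau(\omega^j+\omega^{2j})$ on the grid $\{0,\dots,M-1\}$.

The next lemma is Bourgain's estimate. We include its proof in order to obtain a numerical exponent from the following incidence theorem.

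**(E)** (Stevens & de Zeeuw, 2017, Theorem 3) *If $k^{7/8}<j<k^{8/7}$ and $j^{13}k^{-2}\le q^{15}/C_5$, then $k$ points and $j$ lines in $\mathbb F_q^2$ have $O((kj)^{11/15})$ incidences.*

LEMMA 4. *Let $q$ be a sufficiently large prime, $s=\lceil\sqrt{q-1}\,\rceil$, and $e$ a nontrivial additive character of $\mathbb F_q$. If $A,B\subset\mathbb F_q$ have $s$ elements each and $|\phi_x|,|\psi_y|\le1$, then*

$$\Sigma:=\sum_{x\in A}\sum_{y\in B}\phi_x\psi_y\,e(xy+x^2y^2)=O(s^{2-1/99}). \tag{22}$$

*Proof.* Put $\pi(x):=(x,x^2)$. Let $\nu_A(\zeta)$ count the triples in $A^3$ with $\pi(x_1)+\pi(x_2)+\pi(x_3)=\zeta$. We first show that

$$\sum_\zeta\nu_A(\zeta)^2=O(s^{43/11}). \tag{23}$$

Moving one summand across on each side shows that this sum equals $\sum_\zeta\rho(\zeta)^2$, where $\rho(\zeta)$ counts the triples with $\pi(x_1)+\pi(x_2)-\pi(x_3)=\zeta$. Eliminating $x_3$ gives

$$2(x_1-\zeta_1)(x_2-\zeta_1)=\zeta_1^2-\zeta_2.$$

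Thus $\rho(\zeta)\le2s$. The same equation says that the point $(Y_1,Y_2)=(x_1+x_2,x_1x_2)$ lies on the line

$$2Y_2=2\zeta_1Y_1-\zeta_1^2-\zeta_2.$$

Distinct $\zeta$ give distinct lines, and each point comes from at most two pairs $(x_1,x_2)$. Enlarge the set of these points to exactly $s^2$ points.

Order the values of $\rho$ as $\rho_1\ge\rho_2\ge\dots$, and put $j_0:=\lceil s^{23/11}\rceil$. For $s^{7/4}<j\le j_0$, (E) applies with $k=s^2$, since $23/11<16/7$ and $j^{13}s^{-4}=O(q^{12})$. It gives $j\rho_j=O((s^2j)^{11/15})$, that is,

$$\rho_j=O(s^{22/15}j^{-4/15}).$$

For $j\le s^{7/4}$ the same bound follows from $\rho_j\le2s$. As $\sum_j\rho_j=s^3$, we get

$$\sum_j\rho_j^2\le\sum_{j\le j_0}\rho_j^2+s^3\rho_{j_0}=O\big(s^{44/15}j_0^{7/15}+s^{67/15}j_0^{-4/15}\big)=O(s^{43/11}).$$

This proves (23), and the same holds for $B$.

By Hölder's inequality, there are complex numbers $w_x$ of modulus $1$ with

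$$|\Sigma|^3\le s^2\sum_{x\in A}w_x\Big(\sum_{y\in B}\psi_y\,e(\pi(x)\cdot\pi(y))\Big)^3\le s^2\sum_{\zeta}\nu_B(\zeta)|G(\zeta)|,$$

where $G(\zeta):=\sum_{x\in A}w_x\,e(\pi(x)\cdot\zeta)$. The Fourier coefficients of $G^3$ are bounded in modulus by $\nu_A$, so $\sum_\zeta|G(\zeta)|^6\le q^2\sum_\zeta\nu_A(\zeta)^2$. Since $\sum_\zeta\nu_B(\zeta)=s^3$, Hölder's inequality and Cauchy–Schwarz give

$$|\Sigma|^9\le s^{12}\sum_\zeta\nu_B(\zeta)|G(\zeta)|^3\le s^{12}q\,\|\nu_A\|_2\|\nu_B\|_2=O(s^{18-1/11}).\qquad■$$

THEOREM 2. *For all sufficiently large primes $q$, the $M\times M$ matrix (21), with $M=q-1$, satisfies*

$$\operatorname{srk}(F^{(q)})\ge M^{1/2+1/800}. \tag{24}$$

*Proof.* Expand $\tau$ in the additive characters of $\mathbb F_q$. Its mean is $1/q$. The other coefficients are geometric sums, and their absolute values add up to $O(\log q)$. So, apart from the constant matrix with entries $1/q$, the matrix $F^{(q)}$ is a combination with total weight $O(\log q)$ of matrices

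$$H_{xy}=e(xy+x^2y^2),\qquad e\text{ nontrivial}.$$

For each multiplicative character $\chi$ of $\mathbb F_q^*$,

$$(H\chi)(x)=\overline{\chi(x)}\sum_{t\ne0}\chi(t)\,e(t+t^2).$$

The last sum has modulus at most $2\sqrt q$. For nontrivial $\chi$ this is Weil's (1948) bound for mixed sums. For trivial $\chi$ it follows from the value of the quadratic Gauss sum. Thus $H$ maps an orthogonal basis to orthogonal vectors, and $\|H\|\le2\sqrt q$. Therefore

$$\|F^{(q)}\|=O(\sqrt M\log M).$$

Lemma 4 applies to each $H$ after the supports in (14) are enlarged to size $s$. The constant matrix contributes only $O(1/M)$ to (14). Hence

$$\beta(F^{(q)})=O(M^{-1/198}\log M).$$

Lemma 3 now gives $\operatorname{srk}(F^{(q)})\ge M^{1/2+1/792}/(C_6\log^{5/4}M)$, which implies (24) for large $q$. ■

If more than $M$ tasks share the hidden layer, the normalization (13) yields much more. Call a finite family $\mathcal F$ *$2m$-wise independent* if the values of a uniformly chosen member at any $2m$ or fewer distinct points are independent uniform signs.

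THEOREM 3. *If $m\ge1$ and $\mathcal F$ is a $2m$-wise independent family of tasks on $M$ points, then*

$$\operatorname{srk}(\mathcal F)\ge\frac1m\,M^{m/(m+1)}. \tag{25}$$

*Proof.* With (13), put $\Pi_{xy}:=\langle v_x,v_y\rangle/D$ and $g_f(x):=\sum_y\Pi_{xy}f(y)$. Then

$$\sum_x\Pi_{xy}P_{fx}=P_{fy},\qquad\sum_y\Pi_{xy}^2=\frac1D.$$

The first identity gives

$$\sum_x|P_{fx}|=\sum_xf(x)P_{fx}=\sum_xg_f(x)P_{fx}\le\sum_x|g_f(x)|\,|P_{fx}|.$$

So the mean of $|g_f|$ with weights proportional to $|P_{fx}|$ is at least $1$. By Jensen's inequality the same holds for $g_f^{2m}$. Since $|P_{fx}|\le1$, every $f\in\mathcal F$ satisfies

$$\sum_xg_f(x)^{2m}\ge\sum_xg_f(x)^{2m}|P_{fx}|\ge\sum_x|P_{fx}|\ge D. \tag{26}$$

For fixed $x$, the $2m$th moment of $g_f(x)$ is the same as for fully independent signs. By comparison with a Gaussian of variance $1/D$, it is at most

$$1\cdot3\cdots(2m-1)\,D^{-m}\le m^mD^{-m}.$$

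Averaging (26) over $f$ gives $D^{m+1}\le m^mM$, and (25) follows from $r=M/D$. ■

We finally translate these results to the networks of Lenze (1994). With grid spacing $1$, their hidden units are

$$\sigma\Big(\prod_{k=1}^n\big(j_k+\tfrac12-x_k\big)\Big),\qquad\mathbf j\in\mathbb Z^n, \tag{27}$$

where the sigmoid $\sigma$ saturates, in the sense that it agrees with the unit step function outside $(-2^{-n},2^{-n})$. On $\{0,1\}^n$ the unit (27) equals $(1\pm\chi_R)/2$ with $R=\{k:j_k=0\}$. A network of $N$ such units is thus a combination of at most $N+1$ monomials.

By Theorem 1, such a network needs $N\ge2^{(1/2+\delta)n}-1$ units to solve $(-1)^{\mathrm{Tr}(x^7)}$ for large odd $n$, even if the units are selected with knowledge of the task. Theorems 2 and 3 apply to every scheme that fixes the hidden layer in advance and learns only the output weights, whatever its units compute.

REMARKS. First, several ideas above have earlier sources. The passage from a small sum of Fourier coefficients to additive structure is standard (cf. Green & Sanders, 2008). A matrix relative, in which a small factorization norm forces dense blocks, appears in Balla, Hambardzumyan, and Tomon (2025). Bourgain et al. (2011) used additive combinatorics to pass a different square-root barrier, in compressed sensing. Lewko (2019) gives quantitative extractor estimates related to Lemma 4. What we add is the use of concentration to improve the bounds of Bruck and Forster, in Lemmas 1 and 3, and the moment argument of Theorem 3.

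Second, the examples are explicit in the strong sense. Given the field, each value in (8) or (21) is computable in time polynomial in $\log M$.

## 3. EXAMPLES

We start with the XOR-problem on $\{0,\dots,J\}^n$, that is, $f(x)=(-1)^{x_1+\dots+x_n}$. If a network of units (27) solves it, the iterated difference of its output over each grid cell is nonzero, because all $2^n$ terms have the same sign. The unit with index $\mathbf j$ contributes only to the cell with lower corner $\mathbf j$. On the corners of any other cell it is independent of at least one coordinate. Hence $N\ge J^n$, in the manner of Minsky and Papert (1969). For $J\ge2$ this already exceeds $M^{0.63}$. For $J=1$ it says only $N\ge1$, so the Boolean cube is the case in which Theorem 1 is needed.

Next, consider the inner product task $f(x,y)=(-1)^{x\cdot y}$ with $x,y\in\{0,1\}^{n/2}$. It satisfies (3). However, the indicator $p$ of $\{x=0\}$ has only $\sqrt M$ monomials and satisfies $fp\ge0$. A flat spectrum alone therefore cannot give the stronger assertion of Theorem 1. Likewise, the Walsh–Hadamard matrix of order $M=4^k$ has a constant $\sqrt M\times\sqrt M$ block. Its local bias is $1$, and Lemma 3 gives no gain for it.

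The matrix (21) can also be read as one black-and-white image on an $M\times M$ grid. Theorem 2 then says that this image is not the sign of any sum of fewer than $M^{1/2+1/800}$ products $a(x)b(y)$, however the factors are adapted to it. By Paturi and Simon (1986), its unbounded-error communication complexity is at least $(\frac12+\frac1{800})\log_2M-O(1)$.

For Theorem 3, take the tasks $(-1)^{h(x)}$, where $h$ runs over the polynomials on $\mathbb F_2^n$ of degree at most $d$, with $1\le d<n$. The dual Reed–Muller code has minimum distance $2^{d+1}$ (cf. MacWilliams & Sloane, 1977), so we may put $m=2^d-1$. Every fixed hidden layer for these tasks has at least

$$\frac{M^{1-2^{-d}}}{2^d-1} \tag{28}$$

units. The case $d=1$ is Forster's bound for parities. Quadratic tasks give the exponent $3/4$, and cubic tasks give $7/8$.

Polynomially many tasks already suffice for such exponents. Following the standard construction of Alon, Babai, and Itai (1986), consider

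$$x\mapsto\pm(-1)^{\mathrm{Tr}(a_1x+a_2x^3+\dots+a_mx^{2m-1})},\qquad a_1,\dots,a_m\in\mathbb F_{2^n}. \tag{29}$$

The product of the values over a set $Y$ has mean zero unless $|Y|$ is even and $\sum_{x\in Y}x^j=0$ for all odd $j<2m$. In that case squaring shows that all power sums with $0\le j<2m$ vanish. For $1\le|Y|\le2m$ this contradicts the nonvanishing of the Vandermonde determinant. So the family is $2m$-wise independent, and its at most $2M^m$ tasks require $M^{m/(m+1)}/m$ hidden units. With $m=n$, the bound is at least $M/(2\log_2M)$.

## 4. CONCLUSIONS

We have exhibited a cubic Boolean function whose threshold density, and a family of cyclic shifts whose sign-rank, exceed $\sqrt M$ by a fixed power of $M$. These results hold for large odd $n$ and for large primes $M+1$, respectively. The gains in the exponent are small, and we have not computed the constant $\delta$. Explicit examples that approach the linear counting bounds remain open for a single task and for square matrices.

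For a fixed hidden layer and polynomially many tasks, the answer is nearly complete. For every $\varepsilon>0$ and large $M=2^n$, an explicit family of $M^{O(1/\varepsilon)}$ tasks requires $M^{1-\varepsilon}$ units. A one-shot scheme that must serve such a family therefore cannot do much better than one hidden unit per grid point.
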